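# Asymptotic Consensus of Neutrally Stable Agents over Undirected Networks with Growing Connectivity Windows: Summability, Smoothness, and Commensurability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the joint connectivity condition of Ma, Qin, Anderson, and Wang can be relaxed when only asymptotic consensus is sought. The agents are identical, controllable, and neutrally stable, of order $n\ge2$. The network is undirected, and its weights are bounded together with their first $s\ge0$ derivatives. Time is divided into windows of lengths $T_k$. In each window, every edge of some connected graph carries a fixed amount of weight within one unit of time. For integrators, this gives consensus whatever the $T_k$ are. For three or more single-input agents, we show that no static gain gives consensus over all such networks, even the smooth precompact ones, if $\sum_kT_k^{-1/(s+2)}<\infty$. Conversely, if the natural frequencies of the agent are commensurate, divergence of the same series suffices for every passive gain. The threshold is then exact and independent of $n$. For arbitrary frequencies, divergence with exponent $(n-1)/(n+s)$ suffices. For every even $n\ge4$, we construct an agent and a passive gain for which this exponent cannot be lowered.

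## I. Introduction

Consensus among identical linear systems is a basic problem of distributed control. A central question is how rarely the systems may communicate.

For integrators on undirected networks, the answer is known. With bounded weights, uniform exponential consensus is equivalent to joint $(\delta,T)$-connectivity [2]. Asymptotic consensus needs only that the edges of infinite total weight form a connected graph [3], [4]. The time taken to connect the network may therefore grow arbitrarily fast.

For high-order agents coupled through part of the state, the main results assume windows of bounded length. This includes work on marginally stable agents [5] and on unstable agents [6], [7]. Ma, Qin, Anderson, and Wang [1] treat bounded weights whose time shifts form a precompact set, with gains $K=B^\top P$. They show that joint $(\delta,T)$-connectivity is necessary for uniform exponential consensus, and sufficient for controllable neutrally stable agents. Their last example has growing windows, on which integrators still agree asymptotically. This suggests that precompactness might carry the whole asymptotic theory over to neutrally stable agents.

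We show that it does not, and we determine how much growth is allowed. Suppose that the agents are controllable and neutrally stable, and that the weights and their first $s$ derivatives are bounded. Suppose also that the network is connected over windows of lengths $T_k$, in the sense of Definition 2. Our contributions are as follows.

1. For $N\ge3$ single-input agents of order $n\ge2$, if $\sum T_k^{-1/(s+2)}<\infty$, one smooth precompact network defeats every passive gain. Every other gain fails on a periodic network.
2. With a passive gain and commensurate frequencies, $\sum T_k^{-1/(s+2)}=\infty$ guarantees consensus, for any order and any number of inputs. For the single-input agents above, the condition is thus necessary and sufficient when the frequencies are commensurate.
3. Commensurability cannot be omitted. With passive gains and $n\ge2$, the exponent $(n-1)/(n+s)$ always suffices. For even $n\ge4$, it is attained by an agent arbitrarily close to a commensurate one.

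Growing windows and series conditions have been studied for first-order averaging [8], [9], for averaging with noise [10], and as substitutes for persistent excitation [11]. Intermittent damping of a single conservative system is treated in [12]. To our knowledge, none of the thresholds above was known. The usual energy and observability argument gives only the condition $\sum T_k^{-1}=\infty$; see Section II-B.

Two ideas have earlier sources. Our counterexamples steer a state by many weak dissipative actions, as in the Zeno dragging of quantum measurement theory [13]. Our sufficiency proof bounds displacement by lost energy, as Kirchheim, Kopecká, and Müller [14] did for projections onto finitely many subspaces. Here the subspaces form a continuous family, and we use Lipschitz vector fields in the spirit of Mostowski's stratifications [15]. A related use of stratifications appears in [16].

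Section II states the problem, and Section III presents two inequalities. Section IV contains the consensus results, which are proved in Section V. Sections VI and VII give examples and conclusions.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on the window.

*Graph Basics:* The network $\mathcal G(t)$ has nodes $1,\dots,N$ and measurable weights $w_{ij}=w_{ji}\ge0$. For $e=\{i,j\}$ with $i<j$, write $w_e=w_{ij}$ and $z_e=z_i-z_j$. As in [1], the network is *precompact* if, for some $T>0$, the shifts $w_e(\cdot+t)$, $t\ge0$, form a precompact subset of $L^1(0,T)$.

## II. Problem of Interest and Preliminary Observations

### A. System Model and Problem of Interest

Consider the agents
$$\dot x_i=Ax_i+BK\sum_{j=1}^Nw_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N,\tag{1}$$
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$.

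**Definition 1.** System (1) *reaches consensus* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. A gain is *passive* if $K=B^\top P$ with $P>0$ and $A^\top P+PA=0$.

Passive gains are the ones used for neutrally stable agents in [1].

*Problem of Interest.* Find the sequences of window lengths for which connectivity over each window guarantees consensus.

### B. Analysis Framework

For a passive gain, the substitution $x_i\mapsto P^{1/2}x_i$ lets us assume $A^\top=-A$ and $K=B^\top$. Put $z_i=e^{-At}x_i$ and $z=(z_1,\dots,z_N)$. For an $n\times n$ matrix $g$, define $M_e(g)z=B^\top gz_e$. Then (1) becomes
$$\dot z=-\sum_ew_e(t)M_e(e^{At})^\top y_e,\qquad y_e=M_e(e^{At})z.\tag{2}$$
The mean $\bar z$ of the $z_i$ is constant. The Lyapunov function of [1] is $V=\sum_i|z_i-\bar z|^2$, and
$$\dot V=-2\sum_ew_e|y_e|^2.\tag{3}$$

A link removes disagreement only if its endpoints disagree while it is active. We therefore need to know how far $z$ can move during a window of length $T$ while $V$ drops by $\Delta V$. For bounded weights, Cauchy–Schwarz bounds the squared displacement by $CT\Delta V$. This leads to the condition $\sum T_k^{-1}=\infty$. Our task is to find the correct power of $T$.

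### C. Assumptions and Definitions

**Assumption 1.** The pair $(A,B)$ is controllable, and $A$ is similar to a skew-symmetric matrix.

**Assumption 2.** For a given integer $s\ge0$, each weight lies in $W^{s,\infty}(0,\infty)$. We write $w^*$ for a bound on the weights and their derivatives up to order $s$.

For $s=0$ the weights are merely bounded. For $s\ge1$ they are Lipschitz, so the network is precompact.

**Definition 2.** Let $T_k\ge1$, $t_0=0$, and $t_{k+1}=t_k+T_k$. An edge $e$ is *active* in window $k$ if $\int_Iw_e\ge\delta$ for some unit interval $I\subset[t_k,t_{k+1}]$. The network is *$(\delta,\{T_k\})$-connected* if the active edges of every window form a connected graph on all $N$ nodes. It is *admissible* for $(s,\{T_k\})$ if this holds for some $\delta>0$ and Assumption 2 holds.

**Remark 1.** For constant $T_k$, this is joint $(\delta,T)$-connectivity up to a change of constants. For unbounded $T_k$, it is stronger than asking for weight $\delta$ over the whole window. It ensures that an active edge, acting alone, contracts the disagreement of its endpoints by a fixed factor. The failures below therefore come from the interaction of different links.

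Let $\mathbb T$ be the closure of $\{e^{At}:t\in\mathbb R\}$. It is a compact matrix group, hence a real algebraic set. Let $\mathfrak t$ be its Lie algebra.

**Definition 3.** For a passive gain $K$, the *contact order* $r_*$ is the least integer $r\ge1$ such that
$$Kv=KAv=\dots=KA^rv=0\quad\Longrightarrow\quad KXv=0\ \text{ for all }X\in\mathfrak t.$$

If $\nu\le n$ is the controllability index, then $r_*\le\max\{1,\nu-1\}$. We call the frequencies *commensurate* if $e^{At}$ is periodic. In that case $\mathfrak t=\mathbb RA$, so $r_*=1$. For $r\ge1$, set
$$\gamma(r)=\frac r{r+s+1}.$$

## III. Two Inequalities for Rotating Outputs

In this section $A$ is skew-symmetric. Fix an orthonormal basis $\{X_j\}$ of $\mathfrak t$ and put
$$H_e(z,g)=|M_e(g)z|+\sum_j|M_e(X_jg)z|.$$
This measures an edge output and its first derivatives along $\mathbb T$. The next result says that forces applied where $H_e$ is small produce little net motion, however long the path is.

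**Theorem 1.** *Let $0<\beta<1$. There is $C=C(A,B,N,\beta)$ with the following property. Let $z$ be absolutely continuous on $[a,b]$ with $\dot z=\sum_eM_e(g(t))^\top u_e(t)$, where $g(t)\in\mathbb T$ is measurable and the $u_e$ are integrable. Then*
$$|z(b)-z(a)|^{1+\beta}\le C\int_a^b\sum_e|u_e|\,H_e(z,g)^\beta\,dt.\tag{4}$$

An output can vanish to order $n-1$, but only first derivatives occur in (4). This is why the threshold for commensurate frequencies does not depend on $n$.

The second inequality accounts for the smoothness of the weights.

**Lemma 1.** *Let $r\ge1$ be an integer and $\beta=(s+1)/(s+1+2r)$. Let $w\ge0$ satisfy Assumption 2. For $v\in\mathbb R^n$, put $y(t)=B^\top e^{At}v$ and $Y=(\sum_{j=0}^r|y^{(j)}|^2)^{1/2}$. On every unit interval $I$,*
$$\int_IwY^{2\beta}\le C\Big(\int_Iw|y|^2\Big)^\beta,\qquad C=C(A,B,r,s,w^*).$$

Under Assumption 1, the choice $r=n$ gives $Y\ge c|v|$. Consequently, with $c$ depending also on $\delta$,
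$$\int_Iw\ge\delta\quad\Longrightarrow\quad\int_Iw\,|B^\top e^{At}v|^2dt\ge c|v|^2.\tag{5}$$

## IV. Necessary and Sufficient Conditions for Asymptotic Consensus

### A. Necessary Conditions

For single-input agents, only passive gains need to be considered.

**Theorem 2.** *Let Assumption 1 hold, with $m=1$ and $N\ge2$. If $K$ is not passive, consensus fails on a complete graph whose edges share some smooth, positive, periodic weight.*

Such a network is precompact and admissible for every $(s,\{T_k\})$.

**Theorem 3.** *Let Assumption 1 hold, with $m=1$, $n\ge2$, and $N\ge3$. If $\sum_kT_k^{-1/(s+2)}<\infty$, there is a precompact admissible network with $C^\infty$ weights on which consensus fails for every passive gain.*

**Remark 2.** In the construction, agent 1 agrees with agent 2 whenever their link is active. A weak link $\{2,3\}$ then exchanges the states of agents 2 and 3 with almost no loss. Agent 1 therefore also agrees with agent 3 when their link is active. The link $\{2,3\}$ is not needed for connectivity, and its integral over unit intervals tends to zero.

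### B. Sufficient Conditions

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $K=B^\top P$ be passive, and let the network be $(\delta,\{T_k\})$-connected. There is $c=c(A,B,P,N,s,w^*,\delta)>0$ such that*
$$V(t_{k+1})\le\big(1-c\,T_k^{-\gamma(r_*)}\big)V(t_k)\qquad\text{for all }k.$$
*In particular, consensus is reached if $\sum_kT_k^{-\gamma(r_*)}=\infty$.*

Precompactness is not assumed. For bounded $T_k$, the theorem gives uniform exponential consensus.

**Corollary 1.** *Let Assumption 1 hold, with $m=1$, $n\ge2$, $N\ge3$, and commensurate frequencies. For every $s$ and $\{T_k\}$, the following are equivalent:*

1. *Some gain $K$ gives consensus over all admissible networks.*
2. *Every passive gain gives consensus over all admissible networks.*
3. $\sum_kT_k^{-1/(s+2)}=\infty$.

*The equivalence also holds if only precompact admissible networks with $C^\infty$ weights are allowed.*

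For arbitrary frequencies and $n\ge2$, Theorem 4 shows that the exponent $\gamma(n-1)=(n-1)/(n+s)$ suffices. For even $n\ge4$, no factor tending to infinity can be inserted in this general condition.

**Theorem 5.** *Let $n\ge4$ be even, $N\ge3$, and $s\ge0$. Let $\Psi$ be a positive function with $\Psi(T)\to\infty$ as $T\to\infty$. There exist a controllable single-input pair $(A,B)$ with $A^\top=-A$, lengths $T_k\to\infty$ with*
$$\sum_k\Psi(T_k)\,T_k^{-(n-1)/(n+s)}=\infty,$$
*and a precompact admissible network with $C^\infty$ weights on which $K=B^\top$ fails to give consensus. The frequencies of $A$ can be taken arbitrarily close to $1,2,\dots,n/2$.*

## V. Proofs of Main Results

### A. Proof of Theorem 1

We use the following standard facts of semialgebraic geometry [17].

- First-order definitions preserve semialgebraicity, and points can be chosen semialgebraically in nonempty fibers.
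- The number of connected components is bounded in a semialgebraic family.
- A semialgebraic function of one variable is piecewise $C^1$ and grows at most polynomially at infinity.
- Closure preserves dimension. Outside a closed semialgebraic set of smaller dimension, a semialgebraic set is a $C^1$ submanifold with semialgebraic charts.

We also need three published results.

**(F1)** [18] A Hausdorff limit of nonempty compact sets taken from one bounded semialgebraic family is semialgebraic.

**(F2)** [19, Theorem 1.1] Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. A *selection* is a map $f$ with $f(\xi)\in F(\xi)$. If every set of at most $2^d$ points admits a 1-Lipschitz selection, the whole space admits a $\kappa$-Lipschitz selection, where $\kappa=\kappa(d)$.

**(F3)** [20] If $f,\zeta$ are $\theta$-Hölder on $[\sigma,\tau]$ with constants $a_1,a_2$ and $\theta>1/2$, then
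$$\Big|\int_\sigma^\tau\langle f-f(\sigma),d\zeta\rangle\Big|\le C_\theta a_1a_2(\tau-\sigma)^{2\theta}.$$

Let $d=nN$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For $p\in\mathbb R^d$ and $\xi\in\mathbb B$, define
$$F_p(\xi)=\{v\in\mathbb B:\ |M_e(g)v|\le H_e(p+\xi,g)\text{ for all }e\text{ and all }g\in\mathbb T\}.$$
This set is compact and convex, and it contains $0$.

Let $\Gamma_p$ consist of the pairs $(\xi,v)\in\mathbb B\times\mathbb B$ with the following property. For all $\xi_1,\dots,\xi_{2^d}\in\mathbb B$, there is a 1-Lipschitz selection of $F_p$ on $\{\xi,\xi_1,\dots,\xi_{2^d}\}$ with value $v$ at $\xi$. The sets $\Gamma_p$ form a semialgebraic family and contain $\mathbb B\times\{0\}$. Applying (F2) with $F_p(\xi)$ replaced by $\{v\}$ gives:

$(*)$ If $(\xi,v)\in\Gamma_p$, then $F_p$ has a $\kappa$-Lipschitz selection $f$ on $\mathbb B$ with $f(\xi)=v$.

**(Part I.)** *For a semialgebraic family $\phi_\alpha:[0,1]\to\mathbb R$, the measure of $\{|\phi_\alpha'|>R|\phi_\alpha|\}$ tends to zero as $R\to\infty$, uniformly in $\alpha$.*

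Up to finitely many points, this set equals the set $U_{\alpha,R}$ of points near which $\phi_\alpha$ is $C^1$, is nonzero, and satisfies the inequality. The sets $U_{\alpha,R}$ decrease with $R$ and have boundedly many components.

If the claim fails, there is $\epsilon>0$ such that, for every $R>0$, some $U_{\alpha,R}$ contains an interval $[x,x+\epsilon]$. Choose $\alpha$ and $x$ semialgebraically in $R$. Then $q(R)=\phi_\alpha(x+\epsilon)/\phi_\alpha(x)$ is semialgebraic and satisfies $q+1/q\ge e^{\epsilon R}$. This contradicts polynomial growth.

The claim extends componentwise to vector functions. If $|\phi_\alpha|\le1$, applying it to $\phi_\alpha+2$ also bounds $|\phi_\alpha'|$ outside a set of small measure.

**(Part II.)** *For each semialgebraic $C^1$ curve $\xi_0:[0,1]\to\mathbb B$, there is $R>0$ such that for every $p$, some $x\in[0,1]$ satisfies $(\xi_0(x),\xi_0'(x)/R)\in\Gamma_p$.*

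Whenever this membership fails, choose points $\xi_1,\dots,\xi_{2^d}$ that witness the failure, semialgebraically in $(x,p,R)$. Otherwise set them to $0$. Primes denote derivatives in $x$.

For each $i\ge0$ and each $e$, choose semialgebraically a point $g_{ie}\in\mathbb T$ that maximizes
$$|M_e(g)\xi_i'|-R\,H_e(p+\xi_i,g).$$
Take the identity where $\xi_i'$ does not exist. Put $\phi_{ie}=M_e(g_{ie})(p+\xi_i)$.

Apply Part I to these finitely many families, with parameter $(p,R)$. There is $R_0$, independent of $(p,R)$, such that for each $(p,R)$ some $x$ satisfies all the inequalities
$$|\xi_i'|\le R_0,\quad|g_{ie}'|\le R_0,\quad|\xi_i'-\xi_j'|\le R_0|\xi_i-\xi_j|,\quad|\phi_{ie}'|\le R_0|\phi_{ie}|.$$
At this $x$ we have $g_{ie}'=Xg_{ie}$, with $X\in\mathfrak t$ and $|X|\le R_0$. Hence
$$|M_e(g_{ie})\xi_i'|=|\phi_{ie}'-M_e(Xg_{ie})(p+\xi_i)|\le R_0H_e(p+\xi_i,g_{ie}).$$

Now take $R=R_0$. By maximality, $|M_e(g)\xi_i'|\le RH_e(p+\xi_i,g)$ for all $g\in\mathbb T$. Thus $\xi_i\mapsto\xi_i'/R$ is a well-defined 1-Lipschitz selection. The points $\xi_i$ cannot witness a failure at this $x$, which proves the claim.

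**(Part III.)** Suppose that Theorem 1 is false. We construct a nonconstant limit path.

For a path as in the theorem and $\epsilon>0$, put
$$\Theta(t)=\int_a^t\Big(\sum_e|u_e|H_e^\beta+\epsilon(1+|\dot z|)\Big).$$
For $t<t'$, the ratio $|z(t')-z(t)|^{1+\beta}/(\Theta(t')-\Theta(t))$ is at most $|z(t')-z(t)|^\beta/\epsilon$. It tends to zero near the diagonal, so it attains a maximum $\Lambda$. Since (4) fails for every constant, we can choose paths and values of $\epsilon$ with $\Lambda_j\to\infty$.

Restrict each path to a maximizing interval, and divide $z$ and the $u_e$ by the length of the displacement over that interval. By homogeneity, the integral in (4) is now at most $1/\Lambda_j$. Use $\Theta$, rescaled to $[0,1]$, as the parameter. The paths take the form $p_j+\zeta_j(\tau)$, where
$$\zeta_j(0)=0,\qquad|\zeta_j(1)|=1,\qquad|\zeta_j(\tau)-\zeta_j(\sigma)|\le|\tau-\sigma|^\theta,\qquad\theta=\frac1{1+\beta}>\frac12.$$

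Let $f$ be a $\kappa$-Lipschitz selection of $F_{p_j}$. Then $|M_e(g)f|\le\min\{C,H_e\}\le CH_e^\beta$. It follows that $|\int_\sigma^\tau\langle f(\zeta_j),d\zeta_j\rangle|\le C/\Lambda_j$. By (F3),
$$|\langle f(\zeta_j(\sigma)),\zeta_j(\tau)-\zeta_j(\sigma)\rangle|\le C/\Lambda_j+C(\tau-\sigma)^{2\theta}.$$

Pass to a subsequence along which $\zeta_j\to\zeta$ uniformly and $\overline{\Gamma_{p_j}}\to\Gamma$ in the Hausdorff metric. The path $\zeta$ is nonconstant, and $\Gamma$ is semialgebraic by (F1). By $(*)$ and the Arzelà–Ascoli theorem, each $(\xi,v)\in\Gamma$ admits a continuous field $f$ on $\mathbb B$ with $f(\xi)=v$ and
$$|\langle f(\zeta(\sigma)),\zeta(\tau)-\zeta(\sigma)\rangle|\le C(\tau-\sigma)^{2\theta}\qquad\text{for all }\sigma<\tau.\tag{6}$$

**(Part IV.)** Let $E(\xi)=\operatorname{span}\{v:(\xi,v)\in\Gamma\}$. By Part II and compactness of $[0,1]$, every semialgebraic $C^1$ curve in $\mathbb B$ is tangent to $E$ at some point.

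Consequently, the tangent spaces of a semialgebraic $C^1$ manifold in $\mathbb B$ lie in $E$ outside a semialgebraic set of smaller dimension. Otherwise, in some chart, one coordinate field would lie outside $E$ on an open set. A short coordinate curve would then be nowhere tangent to $E$.

Choose a closed semialgebraic set $S\subset\mathbb B$ of least dimension that contains $\zeta(I)$ for some interval $I$ on which $\zeta$ is nonconstant. There is a closed semialgebraic $S'\subset S$ of smaller dimension such that $S\setminus S'$ is a $C^1$ submanifold whose tangent spaces lie in $E$. By minimality, there is a point $\xi\in\zeta(I)\setminus S'$.

Choose finitely many fields $f_i$ satisfying (6) whose values at $\xi$ span $E(\xi)$. Near $\xi$, the directions of chords of $S$ are close to $T_\xi S\subset E(\xi)$. Hence
$$|\eta'-\eta|\le C\max_i|\langle f_i(\eta),\eta'-\eta\rangle|\qquad\text{for }\eta,\eta'\in S\text{ near }\xi.$$
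By (6), $\zeta|_I$ is Hölder with exponent $2\theta>1$ near every time at which it equals $\xi$. It is therefore constant near each such time. The nonempty set $\{\tau\in I:\zeta(\tau)=\xi\}$ is both open and closed in $I$, so $\zeta$ is constant on $I$. This contradiction proves the theorem. ∎

### B. Proof of Lemma 1

If $\int_Iw|y|^2=0$, analyticity gives $y\equiv0$ or $w=0$ almost everywhere on $I$, and there is nothing to prove. Otherwise, scale $v$ so that $\int_Iw|y|^2=1$. We must show that $\int_IwY^{2\beta}\le C$.

For an interval $J\subset I$, write $\ell$ for its length and $S=\sup_J|y|$. After rescaling $J$ to $[0,1]$, the components of $y$ solve a monic linear equation whose characteristic roots are $\ell$ times the eigenvalues of $A$. For $0\le\ell\le1$ these equations form a compact family. Equivalence of norms on their solution spaces gives
$$\sup_JY\le CS\ell^{-r},\qquad\int_{J'}|y|^2\ge c\,\ell S^2,\tag{7}$$
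where $J'\subset J$ is any interval whose length is at least a fixed fraction of $\ell$.

The set $\{Y^\beta\le|y|\}$ contributes at most $1$. Write $\beta=a/b$ with positive integers $a,b$. The function $Y^{2a}-|y|^{2b}$ solves a fixed linear equation with constant coefficients. It therefore has boundedly many zeros in $I$ or vanishes identically. So $\{Y^\beta>|y|\}$ has boundedly many components, and it suffices to treat one of them, $J$.

On $J$, (7) gives $S\le C(S\ell^{-r})^\beta$. Since $2r\beta=(s+1)(1-\beta)$, this says
$$S^2\ell^{s+1}\le C.\tag{8}$$
If necessary, enlarge $J$ continuously within $I$ until $S^2\ell^{s+1}\ge1$ or $J=I$. The bound (8) persists.

Let $W=\operatorname{ess\,sup}_Jw$. We claim that $W\le C\ell^s$. This is clear if $s=0$, $J=I$, or $W\le\ell^s$. In the remaining case, the interpolation inequality for derivatives gives, almost everywhere on $J$,
$$|w'|\le C(W/\ell+\ell^{s-1})\le CW/\ell.$$
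Thus $w\ge W/2$ on a subinterval of length $c\ell$. By (7), $1\ge cW\ell S^2\ge cW\ell^{-s}$, which proves the claim.

Finally, (7) and (8) give
$$\int_JwY^{2\beta}\le C\ell^{s+1}(S\ell^{-r})^{2\beta}=C(S^2\ell^{s+1})^\beta\le C.\qquad∎$$

### C. Proof of Theorem 2

On the complete graph with weights $w(t)/N$, differences of states obey $\dot\xi=(A-w(t)BK)\xi$. Suppose that this system is asymptotically stable for every smooth positive periodic $w$. We show that $K$ is passive. Use coordinates in which $A$ is skew-symmetric. Its eigenvalues $\mathrm i\omega_j$ are simple, because $m=1$.

Constant weights show that $A-wBK$ is Hurwitz for all $w>0$. Taking traces gives $KB>0$. Also, every residue of
$$G(\lambda)=K(\lambda I-A)^{-1}B=\sum_j\frac{\rho_j}{\lambda-\mathrm i\omega_j}$$
is nonzero, since otherwise $\mathrm i\omega_j$ would remain an eigenvalue.

Take $h$-periodic weights that concentrate mass $\mu$ near the start of each period. Their monodromy matrices tend to $e^{Ah}e^{-\mu BK}$, which therefore has spectral radius at most $1$. The same holds for $h<0$, because $\{e^{Ah}:h>0\}$ is dense in $\mathbb T$. Setting $h=\pm\epsilon$, $\mu=\epsilon w$ and letting $\epsilon\to0$ shows that $\pm A-wBK$ have no eigenvalues with positive real part.

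As $w\to\infty$, each zero $\lambda$ of $G$ is a limit of eigenvalues of $A-wBK$, and $-\lambda$ is a limit of eigenvalues of $-A-wBK$. All $n-1$ zeros are therefore imaginary. The product formula for $G$ now shows that every $\rho_j$ is real. For small $w$, the eigenvalues of $A-wBK$ are $\mathrm i\omega_j-w\rho_j+O(w^2)$, so $\rho_j>0$.

Let $\Pi_j$ be the spectral projections of $A$, and put $P=\sum_j\rho_j|\Pi_jB|^{-2}\Pi_j$. This matrix is real and positive definite, and it commutes with $A$. Moreover, $B^\top P$ agrees with $K$ on the basis $\{\Pi_jB\}$. Hence $K=B^\top P$ is passive. ∎

### D. Proof of Theorem 3

We first show that a suitable controlled path stays close to a true solution.

**Lemma 2.** *Let $\hat z$ satisfy $\dot{\hat z}=-\sum_ew_eM_e(e^{At})^\top u_e$ on $[t_*,\infty)$, apart from locally finitely many jumps of total size $R$. Put $\hat y_e=M_e(e^{At})\hat z$ and $Q=\int_{t_*}^\infty\sum_ew_e|u_e-\hat y_e|^2$. The solution of (2) with $z(t_*)=\hat z(t_*)$ satisfies $|z-\hat z|\le\sqrt Q+R$ on $[t_*,\infty)$.*

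*Proof.* Between jumps,
$$\frac d{dt}|z-\hat z|^2=-2\sum_ew_e\langle y_e-\hat y_e,\,y_e-u_e\rangle\le\sum_ew_e|u_e-\hat y_e|^2.$$
Induct over the jumps, using $((\sqrt{Q_1}+R_1)^2+Q_2)^{1/2}\le\sqrt{Q_1+Q_2}+R_1$. ∎

The next lemma contains the construction for both Theorem 3 and Theorem 5.

**Lemma 3.** *Let $A^\top=-A$, $m=1$, $K=B^\top$, $N\ge3$, and $r\ge1$. Let $v\ne0$ satisfy $B^\top A^jv=0$ for $0\le j<r$. Suppose that, for all large $k$, there are an integer $L=L_k$, signs $\sigma_\ell$, and times $\tau_0<\dots<\tau_L$ in $[t_k+2,t_{k+1}-2]$ with gaps at least a fixed $h_0>0$. Suppose that*
$$v_\ell=\sigma_\ell e^{-A\tau_\ell}v,\qquad b_\ell=\sigma_\ell e^{-A\tau_\ell}B$$
*satisfy, uniformly in $k$ and $0\le\ell\le L$,*
$$v_\ell=v+\frac\pi L\sum_{i<\ell}b_i+O(1/L),\qquad v_L=-v+O(1/L).\tag{9}$$
*If $\sum_kL_k^{-\gamma(r)}<\infty$, consensus fails on a precompact admissible network with $C^\infty$ weights. This network depends only on $r$, $s$, $N$, the windows, and the times $\tau_\ell$.*

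*Proof.* Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with $\int\varphi=1$. Choose a polynomial $\psi$ with $\int\varphi\psi=1$ and $\int x^j\varphi\psi=0$ for $1\le j<r$. It exists because the moment matrix of $\varphi$ is positive definite. In window $k$, put
$$\epsilon=L^{-1/(r+s+1)},\qquad\text{so that}\qquad\epsilon^r=L^{-\gamma(r)}\ge1/L.$$

*The network.* Let $k$ be large enough that the times exist and $\epsilon<h_0$. For even $k$, use the following weights, with all others zero.

- The edges $\{1,j\}$, $j\ne3$, have weight $\varphi(t-t_k)$.
- The edge $\{2,3\}$ has weight $\epsilon^s\sum_{\ell<L}\varphi((t-\tau_\ell)/\epsilon)$.
- The edge $\{1,3\}$ has weight $\varphi(t-t_{k+1}+1)$.

For odd $k$, interchange nodes 2 and 3. In the finitely many earlier windows, give every edge the weight $\varphi(t-t_k)$.

The weights are smooth and satisfy Assumption 2. The star centered at node 1 is active in every window, with $\delta=1$.

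All weights other than $w_{23}$ are bounded and Lipschitz, so their shifts are precompact. The shifts of $w_{23}$ depend continuously on the shift in $L^1(0,T)$. They also tend to zero there, because $\epsilon\to0$ and the times $\tau_\ell$ are $h_0$-separated. Hence the network is precompact.

*The comparison path.* Set $\hat z_2=\xi$, $\hat z_3=-\xi$, and $\hat z_j=v$ for all other $j$. We arrange that $\xi(t_k)=(-1)^kv$. Take $u_e=0$ for $e\ne\{2,3\}$.

For even $k$, on the $\ell$th pulse of $w_{23}$ take
$$u_{23}=-\pi\epsilon^r\sigma_\ell\,\psi((t-\tau_\ell)/\epsilon),\qquad\dot\xi=-w_{23}e^{-At}Bu_{23}.$$
During this pulse $\xi$ moves by $O(1/L)$. By the choice of $\psi$, its net increment is
$$\pi\epsilon^{r+s+1}\int_0^1\varphi(x)\psi(x)e^{-A\epsilon x}b_\ell\,dx=\frac\pi L\big(b_\ell+O(\epsilon^r)\big).$$
By (9), $\xi=v_\ell+O(\epsilon^r)$ throughout the pulse. Therefore
$$\hat y_{23}=2\sigma_\ell B^\top e^{A(t-\tau_\ell)}v+O(\epsilon^r)=O(\epsilon^r).$$
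After the last pulse, $\xi=-v+O(\epsilon^r)$. Let $\xi$ jump to $-v$ at time $t_{k+1}-1$. For odd $k$, reverse the signs of $\xi$ and $u_{23}$.

Every other edge has $\hat y_e=0$ whenever its weight is positive. Window $k$ thus contributes $O(L\epsilon^{s+1}\epsilon^{2r})=O(\epsilon^r)$ to $Q$, and $O(\epsilon^r)$ to $R$. These contributions are summable, so $Q$ and $R$ are arbitrarily small if we start at a late enough window.

Also $|\xi|=|v|+O(\epsilon^r)$. Lemma 2 now gives a solution of (2) with $|z_2-z_3|\ge|v|$ for all large $t$. This solution extends back to $t=0$, and it satisfies $|x_2-x_3|=|z_2-z_3|$. ∎

We now prove Theorem 3. Fix a passive gain and use the coordinates of Section II-B. The eigenvalues of $A$ are simple and $n\ge2$, so the largest frequency $\omega$ is positive. Let $\Pi$ be the orthogonal projection onto the plane $\mathcal U=\ker(A^2+\omega^2I)$. Controllability gives $\Pi B\ne0$. The vector $v=A\Pi B/\omega$ satisfies
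$$B^\top v=0,\qquad-Av/\omega=\Pi B.$$

Take $r=1$, $L=\lfloor\omega T_k/(2\pi)\rfloor$, and $h=(\pi+\pi/L)/\omega$. Let $\tau_0$ be the first multiple of $2\pi/\omega$ after $t_k+2$. Put $\tau_\ell=\tau_0+\ell h$ and $\sigma_\ell=(-1)^\ell$. Since $T_k\to\infty$, these times fit in the window for large $k$.

On $\mathcal U$, we have $\sigma_\ell e^{-A\tau_\ell}=e^{-(\pi\ell/L)A/\omega}$. Thus $v_L=-v$, and a Riemann sum gives
$$v_\ell=v+\frac\pi L\sum_{i<\ell}\Pi b_i+O(1/L).$$
On $\mathcal U^\perp$, the eigenvalues of the orthogonal matrix $-e^{-Ah}$ are $-e^{-\mathrm i\omega'h}$ with $|\omega'|<\omega$. For large $L$, they are bounded away from $1$. The geometric sums $\sum_{i<\ell}(I-\Pi)b_i$ are therefore uniformly bounded, and (9) follows.

Since $\gamma(1)=1/(s+2)$, Lemma 3 applies. The times $\tau_\ell$ do not depend on $P$, so one network defeats every passive gain. ∎

### E. Proofs of Theorem 4 and Corollary 1

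Let $\beta=(s+1)/(s+1+2r_*)$ and $\gamma=\gamma(r_*)$. Then $\gamma=(1-\beta)/(1+\beta)$.

**(Part I.)** Consider a unit interval $I=[a,a+1]$, and put $D_I=\int_I\sum_ew_e|y_e|^2$. By (2) and Cauchy–Schwarz, $|z(t)-z(a)|\le C\sqrt{D_I}$ on $I$. The frozen outputs $\tilde y_e(t)=B^\top e^{At}z_e(a)$ therefore satisfy $\int_Iw_e|\tilde y_e|^2\le CD_I$.

Define $\tilde Y_e$ from $\tilde y_e$ as in Lemma 1, with $r=r_*$. The kernel inclusion in Definition 3 gives $|B^\top X_jv|\le C\sum_{i=0}^{r_*}|B^\top A^iv|$ for all $v$. Hence
$$H_e(z(t),e^{At})\le C\tilde Y_e(t)+C\sqrt{D_I}.$$
Lemma 1 gives $\int_Iw_eH_e^{2\beta}\le CD_I^\beta$. By Cauchy–Schwarz,
$$\int_I\sum_ew_e|y_e|H_e^\beta\le CD_I^{(1+\beta)/2}.\tag{10}$$

**(Part II.)** Let $D=\frac12(V(t_k)-V(t_{k+1}))$. Cover window $k$ by $\lceil T_k\rceil$ unit subintervals, so that almost every point lies in at most two of them. By (3), $\sum_ID_I\le2D$.

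Apply Theorem 1 with $u_e=-w_ey_e$, and then (10) and Hölder's inequality. For $t\in[t_k,t_{k+1}]$,
$$|z(t)-z(t_k)|^{1+\beta}\le C\sum_ID_I^{(1+\beta)/2}\le CT_k^{(1-\beta)/2}D^{(1+\beta)/2}.$$
Equivalently,
$$|z(t)-z(t_k)|^2\le CT_k^\gamma D.\tag{11}$$

Let $e$ be active in this window, with unit interval $I$. By (5) and (11),
$$c|z_e(t_k)|^2\le\int_Iw_e|B^\top e^{At}z_e(t_k)|^2dt\le2D+CT_k^\gamma D.$$
The active edges form a connected graph, so $V(t_k)\le CT_k^\gamma D$. This is the asserted contraction. Since $V$ is nonincreasing, divergence of $\sum T_k^{-\gamma}$ gives $V(t)\to0$.

In Corollary 1, statement 3 implies statement 2 by Theorem 4 with $r_*=1$. Statement 2 implies statement 1 because passive gains exist. Statement 1 implies statement 3 by Theorems 2 and 3. ∎

### F. Proof of Theorem 5

Put $r=n-1$ and $\gamma=\gamma(r)$.

**(Part I: the windows.)** Choose an integer $q_1\ge8$. Recursively choose increasing integers $\Lambda_j\ge2^j$ with
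$$\Psi(8\pi q_j\Lambda_j)\ge j^2(8\pi q_j)^\gamma,$$
and set $q_{j+1}=2q_j\Lambda_j$. The $j$th block consists of $\lceil\Lambda_j^\gamma/j^2\rceil$ windows, each with $T_k=8\pi q_j\Lambda_j$ and $L_k=\Lambda_j$. Every block contributes at least $1$ to $\sum\Psi(T_k)T_k^{-\gamma}$. On the other hand,
$$\sum_kL_k^{-\gamma}\le\sum_j(j^{-2}+\Lambda_j^{-\gamma})<\infty.$$

**(Part II: the agent.)** Let $\alpha=\sum_j1/q_j$, so that $0<\alpha<2/q_1$. For $1\le i\le n/2$, put $\omega_i=i+(-1)^i\alpha$. These numbers are positive and increasing. With $\Omega=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, define
$$A=\operatorname{diag}(\omega_i\Omega),\qquad X=\operatorname{diag}((-1)^i\Omega).$$
Let the $i$th block of $B$ be $(\sqrt{\rho_i},0)^\top$, where
$$\rho_i^{-1}=\omega_i\prod_{l\ne i}|\omega_i^2-\omega_l^2|.$$
The pair $(A,B)$ is controllable, $X^2=-I$, and $e^{2\pi A}=e^{2\pi\alpha X}$. For $v=XB$,
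$$B^\top e^{At}v=-\sum_i(-1)^i\rho_i\sin\omega_it.$$
At $t=0$, the even derivatives of this function vanish. The derivative of order $2p+1$ equals, up to sign,
$$\sum_i\frac{\omega_i^{2p}}{\prod_{l\ne i}(\omega_i^2-\omega_l^2)}.$$
This is a divided difference of $x^p$ at $n/2$ points, so it vanishes for $p\le n/2-2$. Hence $B^\top A^lv=0$ for $0\le l<n-1$.

**(Part III: the pulse times.)** In block $j$, put $L=\Lambda_j$ and $h=2\pi q_j$. Then $e^{Ah}=e^{\vartheta X}$, where
$$\vartheta=2\pi\sum_{l>j}\frac{q_j}{q_l}=\frac\pi L+O(L^{-2}),\qquad\vartheta\ge\frac\pi L.$$
Among the first $2L+1$ multiples of $h$ after $t_k+2$, there is therefore one, $\tau_0$, with $e^{-A\tau_0}=I+O(1/L)$. Put $\tau_\ell=\tau_0+\ell h$ and $\sigma_\ell=1$. Since $T_k=4Lh$, these times lie in $[t_k+2,t_{k+1}-2]$. Moreover,
$$e^{-A\tau_\ell}=e^{-(\pi\ell/L)X}+O(1/L),\qquad0\le\ell\le L.$$
Because $-Xv=B$ and $e^{-\pi X}=-I$, a Riemann sum gives (9). Lemma 3 supplies the network. Taking $q_1$ large makes $\alpha$ arbitrarily small. ∎

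## VI. Examples

**Example 1.** Take at least three controllable single-input agents with $A=\operatorname{diag}(\Omega,2\Omega,\dots,\frac n2\Omega)$, and let $T_k=(k+1)^a$ with $a\ge0$. By Corollary 1, consensus can be guaranteed exactly when $a\le s+2$. Bounded weights allow quadratic growth of the windows, and Lipschitz weights allow cubic growth, for every even $n$. For $a<s+2$ and a passive gain, Theorem 4 gives
$$V(t_k)\le V(0)\exp\big(-ck^{1-a/(s+2)}\big).$$

**Example 2.** Let $n=4$, $m=1$, $s=0$, and $N\ge3$. For frequencies $(1,2)$, the exact condition is $\sum T_k^{-1/2}=\infty$. Theorem 5 with $\Psi(T)=\ln(1+T)$ gives frequencies $(1-\alpha,2+\alpha)$, with $\alpha$ arbitrarily small, and a passive gain for which the exponent is $3/4$. For this agent and gain, $\sum T_k^{-3/4}=\infty$ suffices, and no smaller exponent does.

## VII. Conclusion

Precompactness does not extend the asymptotic consensus theory of integrators to neutrally stable agents. For three or more controllable single-input agents of order at least two with commensurate frequencies, the exact condition on the windows is $\sum T_k^{-1/(s+2)}=\infty$. Over all controllable neutrally stable agents of even order $n\ge4$ and all passive gains, the worst exponent is $(n-1)/(n+s)$.

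We have not determined the exact exponent for typical incommensurate frequencies or for a general multi-input agent. The constant in Theorem 4 comes from a compactness argument, and its dependence on $n$ and $N$ also remains open.
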